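\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\D}{{}^{C}\mathbb{D}^{\psi(\cdot)}_{0^{+}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A M\"untz Theorem for the Switching Times of Two Classes of Linear Distributed-Order Fractional Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the possible switching times of bang-bang optimal controls for two classes of linear single-input distributed-order problems on $[0,1]$, with linear cost and free endpoint. In the first class, the state matrix is constant, the other data are polynomials, and the distribution of orders $\psi$ is merely continuous. In the second, the data are analytic, $\psi\in C^1$, and $\psi(1)>0$. In either class, a set $Z\subset(0,1)$ is the switching set of a unique optimal control if and only if $\sum_{t\in Z}1/|\log(1-t)|<\infty$. Every such set occurs in one fixed planar problem with polynomial data, for a suitable smooth positive $\psi$, although that problem switches at most once for each single order. Neither a scalar problem nor an analytic $\psi$ in the planar problem can produce infinitely many switchings. We also give a three-dimensional problem that never switches for a single order in $(0,1)$, but switches infinitely often for a Baire-generic continuous $\psi$.
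\end{abstract}

\section{Introduction}

Derivatives of distributed order average fractional derivatives against a weight $\psi$. They originate in the work of Caputo \cite{caputo} and model processes without a single scaling exponent, such as ultraslow diffusion \cite{koch08}. Their calculus of variations is due to Almeida and Morgado \cite{AM}. Nda\"irou and Torres treated optimal control, first without control constraints \cite{NT20} and then with values in a closed set \cite{NT21}. For maximum principles for single-order and singular Volterra systems, see \cite{BB,LY}. Linear single-order problems are studied in \cite{gom}.

The maximum principle of \cite{NT21} concerns measurable controls. It is illustrated by a bang-bang control with one switching, computed by replacing the distributed-order operator with $m\,{}^{C}D^{\bar\alpha}$ for a mean-value order $\bar\alpha$. One would like to improve the principle to a statement about the structure of optimal controls, at least for linear problems. For ordinary linear systems with analytic data, the switching function is analytic, so it either vanishes identically or has finitely many zeros. Recent quantitative results for constant coefficients can be found in \cite{DOM}.

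We find exactly how much of this structure survives, for the two classes (A1) and (A2) of Section~\ref{sec:main}. The set $Z$ of switching times of a unique optimal control satisfies the M\"untz condition
\begin{equation}\label{M}
\sum_{t\in Z}\frac{1}{|\log(1-t)|}<\infty ,
\end{equation}
and there is no other restriction. Indeed, consider the problem
\begin{equation}\label{P2}
\begin{gathered}
\int_0^1\Big[x_1(t)-2(1-t)x_2(t)+\tfrac12(1-t)^2u(t)\Big]dt\longrightarrow\max,\\
\D x_1=(1-t)u,\qquad \D x_2=u,\qquad x(0)=0,\qquad |u|\le1 .
\end{gathered}
\end{equation}
For each $Z\subset(0,1)$ satisfying \eqref{M}, we construct a smooth positive $\psi$ such that the unique optimal control of \eqref{P2} switches at the points of $Z$ and nowhere else. With a single order, \eqref{P2} has at most one switching. Hence no constant $\bar\alpha$ can replace $\psi$, even qualitatively. Our proofs do not rely on those of \cite{NT21}, where the mean-value order is treated as a constant although it depends on the time and on the function being differentiated.

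Infinitely many switchings, or chattering, are known in other settings. In Fuller's problem \cite{fuller} the cost is quadratic and the switching times converge geometrically, which \eqref{M} forbids. Sussmann showed that every measurable control is time-optimal for some smooth system (see \cite{BS}), but there the vector fields depend on the control to be realized. The closest result known to us is that of Christof \cite{christof}, who constructs a target for the heat equation whose optimal boundary control chatters at the final time. His construction does not prescribe the switching times. We know of no earlier chattering example for distributed-order systems. The M\"untz--Sz\'asz theorem was used for these operators by Rundell and Zhang \cite{RZ}, for the different purpose of recovering $\psi$ from data.

Section~\ref{sec:pre} collects the facts we need. In Section~\ref{sec:main}, we bound the zeros of the switching function (Lemmas~\ref{switch}--\ref{nec}), develop tools to prescribe them (Lemmas~\ref{entire} and~\ref{correct}), and prove the characterization (Theorem~\ref{main}). Section~\ref{sec:ex} gives an example in which chattering is generic, and Section~\ref{sec:conc} concludes.

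\section{Preliminaries}\label{sec:pre}

Let $\Psi$ be the set of continuous functions $\psi\ge0$ on $[0,1]$ with $\psi\not\equiv0$. As in \cite{NT21}, the mass of $\psi$ is not normalized. A hat denotes the Laplace transform, $*$ denotes convolution on $[0,\infty)$, and $\|\mu\|$ is the total variation of a measure. A smooth function $g$ is Gevrey of order $\theta$ if $\|g^{(j)}\|_\infty\le C^{j+1}j!^{\theta}$ for all $j$.

\begin{Definition}[See \cite{caputo,NT21}]
For $\psi\in\Psi$, the Caputo derivative of distributed order and its symbol are
\[
\D x(t)=\int_0^1\psi(\alpha)\,{}^{C}D^{\alpha}_{0^+}x(t)\,d\alpha,
\qquad
\Phi(s)=\int_0^1\psi(\alpha)s^\alpha\,d\alpha .
\]
We read $\Phi(e^w)$ as the entire function $\int_0^1\psi(\alpha)e^{\alpha w}d\alpha$, and put $Q(w)=e^w/\Phi(e^w)$.
\end{Definition}

The function $\Phi(s)/s$ is a Stieltjes function. Both $\Phi(s)$ and $s/\Phi(s)$ tend to $0$ as $s\to0$ and to $\infty$ as $s\to\infty$. These are the hypotheses of Kochubei's theory, which gives the following.

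\begin{Lemma}[{See \cite[Section 3]{koch11}}]
There is a completely monotone, locally integrable function $\kappa$ on $(0,\infty)$ with $\hat\kappa=1/\Phi$. Convolution with $\kappa$ inverts $\D$ on functions vanishing at $0$.
\end{Lemma}

Accordingly, the Cauchy problem $\D x=g$, $x(0)=x_0$, is understood as $x=x_0+\kappa*g$. By complete monotonicity, $\kappa$ is holomorphic for $\re\tau>0$, with $|\kappa(\tau)|\le\kappa(\re\tau)$. We write
\begin{equation}\label{Kj}
K_j=\kappa*\frac{\tau^{j-1}}{(j-1)!},\qquad\text{so that}\qquad \hat K_j(s)=\frac{Q(\log s)}{s^{j+1}} .
\end{equation}

\begin{Lemma}[{Blaschke and Paley--Wiener \cite[Chapters 15 and 19]{rudin}}]\label{classical}
\leavevmode
\begin{enumerate}
\item[(i)] If $G\not\equiv0$ is bounded and holomorphic for $\re w>0$, then its zeros in $[1,\infty)$ satisfy $\sum1/w<\infty$.
\item[(ii)] If $G$ is entire, $|G(z)|\le Ce^{a|z|}$, and $G$ is square integrable on $i\R$, then $G(z)=\int_{-a}^ag(\gamma)e^{-\gamma z}d\gamma$ for some $g\in L^2$.
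\end{enumerate}
\end{Lemma}

\section{Main Results}\label{sec:main}

Given $\psi\in\Psi$, we look for a measurable control $u$ solving
\begin{equation}\label{P}
\begin{gathered}
J[u]=\int_0^1\big[c(1-t)\cdot x(t)+d(1-t)u(t)\big]dt\longrightarrow\max,\\
\D x(t)=A(1-t)x(t)+b(1-t)u(t),\qquad x(0)=x_0\in\R^n,\qquad u(t)\in[-1,1].
\end{gathered}
\end{equation}
The matrix $A$, the vectors $b,c$ and the scalar $d$ are written as functions of the remaining time $\tau=1-t$. They are always real analytic on the closed interval $[0,1]$. We consider two alternative further assumptions:
\begin{itemize}
\item[(A1)] $A$ is constant and $b,c,d$ are polynomials, with $\psi\in\Psi$ arbitrary;
\item[(A2)] $\psi\in C^1[0,1]$ and $\psi(1)>0$, with arbitrary analytic data.
\end{itemize}
The bound on the dynamics and cost required in \cite{NT21} can be arranged by a cutoff outside a ball containing all trajectories.

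\subsection{Zeros of the Switching Function}

For problem \eqref{P}, the maximum principle follows from an identity and is also sufficient.

\begin{Lemma}[Switching function]\label{switch}
The equation $p=\kappa*(A^\top p+c)$ has a unique bounded solution on $[0,1]$, and this solution is analytic on $(0,1]$. With $\sigma=b\cdot p+d$,
\begin{equation}\label{ident}
J[u]-J[0]=\int_0^1\sigma(1-t)u(t)\,dt .
\end{equation}
\end{Lemma}

\begin{proof}
For small $\delta>0$, the data are bounded and holomorphic on the sector $0<|\tau|<1+\delta$, $|\arg\tau|<\delta$. Write the equation as
\begin{equation}\label{ray}
p(\tau)=\tau\int_0^1\kappa\big(\tau(1-v)\big)\,(A^\top p+c)(\tau v)\,dv .
\end{equation}
Give the bounded holomorphic functions on the sector the norm $\sup e^{-\Lambda\re\tau}|p(\tau)|$. The right-hand side has Lipschitz constant at most $\|A\|_\infty/(\Phi(\Lambda)\cos\delta)$, which is less than $1$ for large $\Lambda$. The same estimate in $L^\infty(0,1)$ gives uniqueness, and also solves the state equation.

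Let $\mathcal Kg=\kappa*g$ on $L^2(0,1)$, and evaluate the data at $1-t$. The difference $y$ of the states for the controls $u$ and $0$ satisfies $y=\mathcal K(Ay+bu)$. The function $\lambda(t)=p(1-t)$ satisfies $\lambda=\mathcal K^*(A^\top\lambda+c)$. Hence $\langle A^\top\lambda+c,y\rangle=\langle\lambda,Ay+bu\rangle$. Thus $\langle c,y\rangle=\langle\lambda,bu\rangle$, which gives \eqref{ident}.
\end{proof}

Here $\lambda$ is the adjoint variable of \cite{NT21}, and $\sigma(1-t)$ is the coefficient of $u$ in the Hamiltonian. If $\sigma\equiv0$, every control is optimal. Otherwise, the unique optimal control, up to null sets, is $u^*(t)=\operatorname{sign}\sigma(1-t)$. Its \emph{switching set} consists of the $t\in(0,1)$ at which $\sigma(1-t)$ changes sign.

The next lemma is a localized form of Laguerre's rule of signs for Laplace integrals \cite[Part V]{PS}.

\begin{Lemma}[Transfer of the M\"untz condition]\label{transfer}
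Let $R\ge3$. Let $\rho$ be real, bounded and continuous on $[R,\infty)$, and suppose that its zeros satisfy $\sum1/\log r<\infty$. Let $\mu_0$ be a finite complex measure on $|s|=R$ such that
\begin{equation}\label{spectral}
\sigma(\tau)=\int_{|s|=R}e^{s\tau}d\mu_0(s)+\int_R^\infty e^{-r\tau}\rho(r)\,dr
\end{equation}
is real for $\tau>0$. Then the zeros of $\sigma$ in $(0,1)$ satisfy $\sum1/|\log\tau|<\infty$. They are finite in number if those of $\rho$ are.
\end{Lemma}

\begin{proof}
Let $r_1<r_2<\cdots$ be the points where $\rho$ changes sign, and let $P_k(r)=\prod_{j\le k}(1-r/r_j)$. Fix a nondegenerate compact interval $I\subset(2R,\infty)$ on which $\rho\ne0$. Since $\sum1/r_j<\infty$, there are $\delta,C>0$, independent of $k$, with
\[
\int_Ie^{-r}|P_k\rho|\,dr\ge\delta,\qquad e^R\|\mu_0\|\max_{|s|=R}|P_k(s)|\le C .
\]
Fix an integer $l\ge0$ with $\delta(2R)^l\ge CR^l+1$, and put $L_k=(-\partial_\tau)^lP_k(-\partial_\tau)$. Then
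\begin{equation}\label{Lk}
L_k\sigma(\tau)=\int_{|s|=R}(-s)^lP_k(-s)e^{s\tau}d\mu_0(s)+\int_R^\infty e^{-r\tau}r^lP_k(r)\rho(r)\,dr .
\end{equation}
The operator $L_k$ is a constant times a product of $k+l$ factors $e^{-a\tau}\partial_\tau e^{a\tau}$. By Rolle's theorem, $\sigma$ has at most $k+l$ zeros on any interval where $L_k\sigma$ has none.

If $\rho$ has exactly $k$ sign changes, then $P_k\rho$ has one sign. So $|L_k\sigma|\ge1$ on $(0,1]$, and we are done.

Otherwise, $k/\log r_k\to0$, because the series $\sum1/\log r_k$ converges and has decreasing terms. For large $k$ we thus have $k\le\log r_{k+1}$ and $I\subset(R,r_{k+1})$. Let $r_{k+1}^{-1/2}\le\tau\le1$. Since $P_k\rho$ has one sign on $(R,r_{k+1})$, the circle and this interval together contribute at least $1$ in modulus to \eqref{Lk}. For $r\ge r_{k+1}$ we have $r\tau\ge\sqrt r$ and $|P_k(r)|\le r^{\log r}$. The remaining contribution is therefore at most
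\[
\|\rho\|_\infty\int_{r_{k+1}}^\infty e^{-\sqrt r}r^{l+\log r}dr\longrightarrow0\qquad(k\to\infty).
\]
Hence, for large $k$, $\sigma$ has at most $k+l$ zeros in $[r_{k+1}^{-1/2},1]$. If $\tau_1>\tau_2>\cdots$ are its zeros in $(0,1)$, then $1/|\log\tau_{k+l+1}|\le2/\log r_{k+1}$, which is summable.
\end{proof}

\begin{Lemma}[Sparseness of zeros]\label{nec}
Assume (A1) or (A2). If the switching function $\sigma$ is not identically zero, its zeros in $(0,1)$ satisfy $\sum1/|\log\tau|<\infty$.
\end{Lemma}

\begin{proof}
\emph{Case (A1).} The contraction argument of Lemma~\ref{switch} extends $p$ to $[0,\infty)$ with at most exponential growth. Write $b=\sum_{j\le q}b_j\tau^j$. For large $\re s$,
\begin{equation}\label{hats}
\hat p=(\Phi I-A^\top)^{-1}\hat c,\qquad
\hat\sigma=\hat d+\sum_{j\le q}b_j\cdot(-\partial_s)^j\hat p ,
\end{equation}
where $\hat c$ and $\hat d$ are polynomials in $1/s$ without constant term.

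Let $\beta=\max\operatorname{supp}\psi>0$. As $r\to\infty$, the probability measures $\psi(\alpha)r^\alpha d\alpha/\Phi(r)$ concentrate at $\beta$. Thus $\Phi(re^{i\theta})/\Phi(r)\to e^{i\beta\theta}$ uniformly for $|\theta|\le2\pi$. Also, $\Phi(r)\ge r^{\beta/2}$ for large $r$. Let $\chi$ be the characteristic polynomial of $A$. Using Cauchy's estimates for the derivatives in \eqref{hats}, we find $R\ge3$ such that, for $|s|\ge R$ and $|\arg s|\le\pi$,
\[
\chi(\Phi(s))\ne0,\qquad \hat\sigma(s)-\hat d(s)=O(|s|^{-1-\beta/2}).
\]
Deform the Laplace inversion contour onto the circle $|s|=R$ and the two sides of $(-\infty,-R]$. This gives \eqref{spectral}, with $d\mu_0=\hat\sigma(s)\,ds/2\pi i$ and the bounded function $\rho(r)=-\pi^{-1}\im\hat\sigma(re^{i\pi})$.

By \eqref{hats} and Cramer's rule, the function
\[
N(w)=\big|\chi(\Phi(e^{w+i\pi}))\big|^{2q+2}\rho(e^w),\qquad w\ge\log R,
\]
is a polynomial in $e^{-w}$ and finitely many of the functions
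\begin{equation}\label{gens}
\int_0^1\psi(\alpha)\alpha^je^{\pm i\pi\alpha}e^{\alpha w}d\alpha,\qquad j\ge0 .
\end{equation}
Consequently,
\begin{equation}\label{N}
N(w)=\int e^{\gamma w}d\mu(\gamma)
\end{equation}
for a finite real measure $\mu$ of compact support. If $N\equiv0$, then $\sigma$ is entire and has finitely many zeros in $[0,1]$. Otherwise, Lemma~\ref{classical}(i) applies to $e^{-Cw}N(w)$ for large $C$. The zeros of $\rho$ then satisfy $\sum1/\log r<\infty$, and Lemma~\ref{transfer} finishes this case.

\emph{Case (A2).} Integration by parts gives
\[
we^{-w}\Phi(e^w)=\psi(1)-\psi(0)e^{-w}-\int_0^1\psi'(\alpha)e^{(\alpha-1)w}d\alpha ,
\]
which tends to $\psi(1)$ uniformly as $\re w\to\infty$. So $Q$ is holomorphic, with $|Q(w)|\le C|w|$, in some half-plane $\re w>w_0\ge1$. Let $\mathcal H$ be the Hankel contour formed by the unit circle and the two sides of $(-\infty,-1]$. Laplace inversion with $s=e^w\zeta$ gives, for real $w>w_0$,
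\[
k(w):=\kappa(e^{-w})=\frac1{2\pi i}\int_{\mathcal H}e^\zeta\,Q(w+\log\zeta)\frac{d\zeta}{\zeta}.
\]
This formula continues $k$ to the same half-plane, with $|k(w)|\le C|w|$.

For large $w_1\ge2$, let $U=\{w:\re w>w_1,\ |\im w|<(\re w)^3\}$. This set is invariant under positive translations. For $P(w)=p(e^{-w})$, equation \eqref{ray} reads
\[
P(w)=e^{-w}\int_0^1k\big(w-\log(1-v)\big)\Big[A^\top(ve^{-w})P(w-\log v)+c(ve^{-w})\Big]dv .
\]
Since $\sup_U|we^{-w}|\to0$ as $w_1\to\infty$, the right-hand side is a contraction on the bounded holomorphic functions on $U$. By uniqueness, its fixed point equals $p(e^{-w})$ for real $w$. Thus $\sigma(e^{-w})$ has a bounded holomorphic extension to $U$.

The map $\zeta\mapsto w=w_1+\zeta+\sqrt\zeta$ sends the right half-plane into $U$, because $\re w>w_1+\sqrt{|\zeta|/2}$ and $|\im w|\le|\zeta|+\sqrt{|\zeta|}$. Also, $w\ge\zeta$ for $\zeta>0$. By Lemma~\ref{classical}(i), the zeros $w\ge w_1+2$ of $\sigma(e^{-w})$ satisfy $\sum1/w<\infty$. The other zeros are finite in number, since $\sigma$ is analytic on $(0,1]$.
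\end{proof}

\subsection{Laplace Transforms with Prescribed Zeros}

Fix a finite or infinite sequence of distinct numbers $z_k>1$ with $\sum1/z_k<\infty$. Let $\Sigma$ be the closed sector $|\arg z|\le\pi/4$. The first construction is classical; compare Luxemburg and Korevaar \cite{LK}. We include it because we need the lower bound on $\partial\Sigma$.

\begin{Lemma}\label{entire}
There is a real $f\in C^\infty(\R)$, supported in $[0,1/4]$ and Gevrey of every order $\theta>1$, such that $F=\hat f$ has simple zeros at the $z_k$, has no other positive zeros, and satisfies $|F(\zeta)|\ge e^{-\re\zeta/8}$ on $\partial\Sigma$.
\end{Lemma}

\begin{proof}
Let $S(z)=\sinh(z)/z=\prod_{j\ge1}(1+z^2/(\pi j)^2)$. Choose $k_0$ with $\sum_{k>k_0}4/z_k<1/16$. Let $a_j=\delta/(j\log^2(j+1))$, with $\delta>0$ so small that $\sum_{j\ge1}a_j<1/16$. Put
\[
G(z)=\prod_k\Big(1-\frac{z^2}{z_k^2}\Big)\prod_{k>k_0}S\Big(\frac{2z}{z_k}\Big)^2\prod_{j\ge1}S(a_jz),\qquad F(z)=e^{-z/8}G(z).
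\]
The positive zeros are as required. Moreover, $G$ is a product of factors $1+\lambda z^2$ with real $\lambda$, and $z^2$ is imaginary on $\partial\Sigma$. So $|G|\ge1$ there.

The first product is bounded by $\prod(1+|z|/z_k)^2=e^{o(|z|)}$, and $|S(z)|\le e^{|z|}$. Hence $|G(z)|\le Ce^{|z|/8}$. For real $v$ we have $(1+v^2)\sin^2(2v)\le4v^2$. This is clear for $|v|\ge1$, and for $|v|<1$ it follows from $\cos^2v\le1/(1+v^2)$. Therefore
\[
|G(iv)|\le\frac{(1+v^2)^{k_0}}{a_1\cdots a_M|v|^{M}}\qquad\text{for every }M\ge0 .
\]
By Lemma~\ref{classical}(ii), $F=\hat f$ with $f$ real and supported in $[0,1/4]$. Fourier inversion gives $\|f^{(j)}\|_\infty\le C/(a_1\cdots a_{j+2k_0+2})$, which implies the Gevrey bounds.
\end{proof}

Only orders in $[0,1]$ are at our disposal, and this restriction will create an error term. The next lemma, a form of Hermite's interpolation formula, turns such an error into a small multiple of $F$. Let $\mathcal E$ be the space of functions $E$ that are continuous on $\Sigma$, holomorphic inside, real on $[0,\infty)$, and satisfy
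\[
\|E\|_{\mathcal E}:=\sup_{z\in\Sigma}e^{\re z/2}|E(z)|<\infty .
\]

\begin{Lemma}[Correction]\label{correct}
There is a linear map $E\mapsto g=\mathcal BE$, from $\mathcal E$ to the real smooth functions on $\R$ supported in $[0,1/4]$, such that
\begin{align}
\|g^{(j)}\|_\infty&\le2\|E\|_{\mathcal E}\,\|f^{(j)}\|_\infty&&(j\ge0),\label{B1}\\
|\hat g(X)+E(X)|&\le2\|E\|_{\mathcal E}\,|F(X)|&&(X\ge1).\label{B2}
\end{align}
\end{Lemma}

\begin{proof}
Orient $\partial\Sigma$ positively, and define for $\gamma\in\R$
\[
f_\zeta(\gamma)=\int_0^\infty e^{-\zeta v}f(\gamma+v)\,dv,\qquad
g(\gamma)=\frac1{2\pi i}\int_{\partial\Sigma}\frac{E(\zeta)}{F(\zeta)}f_\zeta(\gamma)\,d\zeta .
\]
By Lemma~\ref{entire},
\begin{equation}\label{EF}
\frac1{2\pi}\int_{\partial\Sigma}\Big|\frac EF\Big|\,|d\zeta|
\le\frac{\|E\|_{\mathcal E}}{\pi}\int_0^\infty e^{-3r/(8\sqrt2)}dr\le\sqrt2\,\|E\|_{\mathcal E}.
\end{equation}
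Since $|f_\zeta^{(j)}|\le\|f^{(j)}\|_\infty/4$, the function $g$ is smooth and satisfies \eqref{B1}. It is real by conjugation symmetry, and it vanishes for $\gamma\ge1/4$. For $\gamma\le0$ we have $f_\zeta(\gamma)=e^{\zeta\gamma}F(\zeta)$. The integrand is then $E(\zeta)e^{\zeta\gamma}$, so $g(\gamma)=0$ by Cauchy's theorem in $\Sigma$.

Finally, Fubini's theorem gives
\[
\int_0^\infty e^{-X\gamma}f_\zeta(\gamma)\,d\gamma=\frac{F(X)-F(\zeta)}{\zeta-X}.
\]
By Cauchy's formula for $E$,
\[
\hat g(X)+E(X)=\frac{F(X)}{2\pi i}\int_{\partial\Sigma}\frac{E(\zeta)}{F(\zeta)}\frac{d\zeta}{\zeta-X}.
\]
As $|\zeta-X|\ge1/\sqrt2$, estimate \eqref{B2} follows from \eqref{EF}.
\end{proof}

\subsection{Characterization of the Switching Times}

We can now prove the main result.

\begin{Theorem}[M\"untz theorem for switching times]\label{main}
\leavevmode
\begin{enumerate}
\item[(i)] Assume (A1) or (A2). Then either every admissible control solves \eqref{P}, or the optimal control is unique and bang-bang and its switching set satisfies \eqref{M}.
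\item[(ii)] Let $Z\subset(0,1)$ satisfy \eqref{M}. Then there is a strictly positive $\psi\in C^\infty[0,1]$, Gevrey of every order $\theta>1$, for which problem \eqref{P2} has a unique optimal control, with switching set exactly $Z$. For this problem, both (A1) and (A2) hold.
\end{enumerate}
\end{Theorem}

\begin{proof}
Part (i) follows from Lemmas~\ref{switch} and~\ref{nec}.

For part (ii), problem \eqref{P2} has $A=0$, $b=(\tau,1)$, $c=(1,-2\tau)$ and $d=\tau^2/2$. By \eqref{Kj},
\begin{equation}\label{sig2}
\sigma=\tau K_1-2K_2+\frac{\tau^2}2,\qquad \hat\sigma(s)=\frac{1-Q'(\log s)}{s^3}.
\end{equation}
We shall make $Q'$ very close to $1$ and control the difference.

Apply Lemmas~\ref{entire} and~\ref{correct} to the numbers $z_k=1-\log(1-t_k)$, $t_k\in Z$. Let $W\ge2$ be large and $\eps=e^{-W/2}$. Below, constants $C$ depend only on $f$. Let $\mathcal C$ be the set of real $\varphi\in C^\infty(\R)$, supported in $[0,1/4]$, with
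\[
\|\varphi^{(j)}\|_\infty\le2\eps\|f^{(j)}\|_\infty\qquad\text{for all }j\ge0 .
\]
By the Arzel\`a--Ascoli theorem, $\mathcal C$ is a nonempty compact convex subset of $C^1[0,1/4]$.

\emph{Step 1: a distribution for each $\varphi\in\mathcal C$.} For $\gamma>0$, put
\[
\omega(\gamma)=\frac{\gamma}{\Gamma(3+\gamma)},\qquad
\nu(\gamma)=\frac{\varphi(\gamma)}{\omega(\gamma)}=\Gamma(3+\gamma)\int_0^1\varphi'(v\gamma)\,dv,\qquad
\tilde\nu(\gamma)=e^{W\gamma}\nu(\gamma).
\]
The function $\nu$ is supported in $[0,1/4]$, flat at $0$, and Gevrey of every order $\theta>1$. Moreover, $\|\nu\|_\infty\le C\eps$. Hence $\|\tilde\nu\|_{L^1}\le Ce^{-W/4}\le1/4$ for large $W$. By contraction, the equation
\[
y=1-1*\tilde\nu*y
\]
has a unique solution $y\in C[0,1]$, and $|y-1|\le1/3$. Since $y^{(j+1)}=-\tilde\nu^{(j)}*y$, the function $y$ is also Gevrey of every order $\theta>1$. Define
\[
h(\gamma)=e^{-W\gamma}y(\gamma)\mathbf 1_{[0,1]}(\gamma),\qquad \psi(\alpha)=e^{\alpha-1}h(1-\alpha).
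\]
Then $\psi$ is strictly positive and has the required regularity. Furthermore,
\begin{equation}\label{Qh}
Q(\log s)=\frac1{\hat h(z)},\qquad z=1+\log s .
\end{equation}

\emph{Step 2: its switching function.} On $[0,1]$ we have $h'+Wh+\nu*h=0$ and $h(0)=1$. Integration by parts gives
\[
(z+W+\hat\nu)\hat h=1-\hat\mu_1,\qquad
\mu_1=h(1)\delta_1-(\nu*h)\mathbf 1_{[1,5/4]}\,d\gamma .
\]
Here $h(1)\le\frac43e^{-W}$, and $|\nu*h|\le\frac13e^{-W}$ on $[1,5/4]$. So $\|\mu_1\|\le2e^{-W}\le1/2$. The real measures
\[
\eta=\sum_{j\ge1}\mu_1^{*j},\qquad \xi=W\eta+\nu*\eta
\]
are supported in $[1,\infty)$, and $\|\eta\|+\|\xi\|\le CWe^{-W}$. For $z\ge1$,
\[
\frac1{\hat h}=(z+W+\hat\nu)(1+\hat\eta)=z+W+\hat\nu+\hat\xi+z\hat\eta .
\]
By \eqref{sig2} and \eqref{Qh}, for $s\ge1$,
\begin{equation}\label{s3}
s^3\hat\sigma(s)=\int\gamma e^{-\gamma z}\big(\nu(\gamma)\,d\gamma+d\xi(\gamma)\big)+\int(\gamma z-1)e^{-\gamma z}d\eta(\gamma).
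\end{equation}

Put $X=1-\log\tau$. As functions of $\tau$,
\[
\tau^2\omega(\gamma)e^{-\gamma X}\qquad\text{and}\qquad \tau^2\big(X\omega(\gamma)-\omega'(\gamma)\big)e^{-\gamma X}
\]
have Laplace transforms $s^{-3}\gamma e^{-\gamma z}$ and $s^{-3}(\gamma z-1)e^{-\gamma z}$, respectively. The first formula is Euler's integral, and the second follows by applying $-\partial_\gamma$. For $s\ge1$, the integrals of their absolute values against $e^{-s\tau}d\tau$ are $O((1+\gamma)^2e^{-\gamma})$. Fubini's theorem therefore allows us to invert \eqref{s3} under the integral signs. Since $\omega\nu=\varphi$, we obtain
\begin{equation}\label{key}
\sigma(\tau)=\tau^2\big(\hat\varphi(X)+E_\varphi(X)\big),\qquad 0<\tau\le1,
\end{equation}
where
\[
E_\varphi(\zeta)=\int\omega(\gamma)e^{-\gamma\zeta}d\xi(\gamma)+\int\big(\zeta\omega(\gamma)-\omega'(\gamma)\big)e^{-\gamma\zeta}d\eta(\gamma).
\]
The functions $\omega$ and $\omega'$ are bounded, and both measures live on $[1,\infty)$. Thus $|E_\varphi(\zeta)|\le CWe^{-W}(1+|\zeta|)e^{-\re\zeta}$ on $\Sigma$. We now fix $W$ so large that, in addition,
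\begin{equation}\label{small}
\|E_\varphi\|_{\mathcal E}\le CWe^{-W}\le\eps/4\qquad\text{for all }\varphi\in\mathcal C .
\end{equation}

\emph{Step 3: removing the error.} Define $\mathcal T\varphi=\eps f+\mathcal BE_\varphi$. By \eqref{B1} and \eqref{small}, $\mathcal T$ maps $\mathcal C$ into itself. It is continuous. Indeed, convergence of $\varphi$ in $C^1$ gives uniform convergence of $\nu$ and $y$, then convergence of $\mu_1,\eta,\xi$ in total variation, and then convergence of $E_\varphi$ in $\mathcal E$. Finally, $\mathcal B$ is bounded from $\mathcal E$ to $C^1$.

By Schauder's theorem, $\mathcal T$ has a fixed point $\varphi$. For the corresponding $\psi$, formulas \eqref{key}, \eqref{B2} and \eqref{small} give
\[
\big|\tau^{-2}\sigma(\tau)-\eps F(X)\big|=\big|\widehat{\mathcal BE_\varphi}(X)+E_\varphi(X)\big|\le\frac\eps2|F(X)|,\qquad 0<\tau\le1 .
\]
So $\sigma(\tau)$ has the same sign as $F(1-\log\tau)$ at every point of $(0,1]$. The latter function changes sign exactly at the points $1-t_k$. Lemma~\ref{switch} completes the proof.
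\end{proof}

\begin{Remark}
If $\D$ is replaced in \eqref{P2} by $m\,{}^{C}D^{\alpha}_{0^+}$, with $m>0$ and $0<\alpha\le1$, then
\[
\sigma(\tau)=\frac{\tau^2}2-\frac{1-\alpha}{m\,\Gamma(\alpha+2)}\,\tau^{1+\alpha}.
\]
This function has at most one positive zero.
\end{Remark}

For instance, the times $t_k=1-e^{-k\log^2k}$, $k\ge2$, form a switching set of \eqref{P2}. Under (A1) or (A2), the times $1-e^{-k\log k}$ and $1-2^{-k}$ never do. We also obtain the optimal bound on the number of switchings.

\begin{Corollary}
Assume (A1) or (A2), and let $N(\eps)$ count the switchings of a unique optimal control in $(0,1-\eps]$. Then $N(\eps)=o(\log(1/\eps))$ as $\eps\to0$. For every positive function $g(\eps)=o(\log(1/\eps))$, there is a smooth positive $\psi$ such that $\limsup_{\eps\to0}N(\eps)/g(\eps)=\infty$ in problem \eqref{P2}.
\end{Corollary}

\begin{proof}
If there are infinitely many switching times, list them in increasing order. Then \eqref{M} gives $k/|\log(1-t_k)|\to0$, which proves the first claim. For the second, choose $\eps_j=e^{-X_j}$ with $X_{j+1}>2X_j$ and $\lceil jg(\eps_j)\rceil\le2^{-j}X_j$. For each $j$, take $\lceil jg(\eps_j)\rceil$ points $t$ with $X_j/2<|\log(1-t)|<X_j$. Their union satisfies \eqref{M}, so Theorem~\ref{main}(ii) applies.
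\end{proof}

In Theorem~\ref{main}(ii), the dimension cannot be lowered, and the Gevrey order cannot be taken equal to $1$.

\begin{Proposition}\label{finite}
A unique optimal control of \eqref{P} has finitely many switchings in each of these cases:
\begin{enumerate}
\item[(i)] $n=1$, with any $\psi\in\Psi$ and any analytic data;
\item[(ii)] (A1) holds and $\psi$ is real analytic on $[0,1]$.
\end{enumerate}
\end{Proposition}

\begin{proof}
(i) It suffices to show that $\sigma(\tau)\ne0$ for small $\tau>0$. If $b\equiv0$ or $c\equiv0$, then $\sigma=d$ is analytic at $0$. Otherwise, let $c$ vanish to order $j\ge0$ at $0$. Since $\kappa$ is positive and decreasing, $|\kappa*c|\asymp\tau^jK_1(\tau)$ as $\tau\to0$. Since $K_1(\tau)\to0$, the equation for $p$ gives first $p=O(\tau^jK_1)$ and then $p-\kappa*c=O(\tau^jK_1^2)$. Thus $|bp|\asymp\tau^iK_1(\tau)$ for some integer $i$. Now
\[
K_1(\tau)\to0,\qquad K_1(\tau)/\tau\to\kappa(0^+)=\lim_{s\to\infty}s/\Phi(s)=\infty ,
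\]
whereas $|d|$ is either zero or comparable to an integer power of $\tau$. So one of the terms $bp$ and $d$ dominates the other.

(ii) Consider the compactly supported measures consisting of atoms at integers and a density that is analytic on each closed interval $[j,j+1]$ separately. This class is closed under convolution. Indeed, if $g_1,g_2$ are analytic on $[0,1]$ and zero elsewhere, then
\[
(g_1*g_2)(\gamma)=\gamma\int_0^1g_1(\gamma v)g_2(\gamma(1-v))\,dv
\]
is analytic on $[0,1]$, and reflection treats $[1,2]$. By \eqref{gens}, the measure $\mu$ in \eqref{N} belongs to this class. If $\mu=0$, then $\sigma$ is entire. Otherwise, let $\gamma_0=\max\operatorname{supp}\mu$. Either $\mu$ has an atom at $\gamma_0$, or its density has one strict sign on some interval $(\gamma_0-\delta,\gamma_0)$. In both cases the integral \eqref{N} is nonzero for large $w$. So $\rho$ has finitely many zeros, and Lemma~\ref{transfer} applies.
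\end{proof}

\section{An Illustrative Example}\label{sec:ex}

The distributions constructed in Theorem~\ref{main}(ii) are finely tuned. The following problem shows that chattering itself needs no tuning:
\begin{equation}\label{P3}
\begin{gathered}
\int_0^1\Big[x_1(t)-5(1-t)x_2(t)+\tfrac92(1-t)^2x_3(t)\Big]dt\longrightarrow\max,\\
\D x_i=(1-t)^{3-i}u\quad(i=1,2,3),\qquad x(0)=0,\qquad |u|\le1 .
\end{gathered}
\end{equation}
By Lemma~\ref{switch} and \eqref{Kj},
\begin{equation}\label{sig3}
\sigma=\tau^2K_1-5\tau K_2+9K_3,\qquad \hat\sigma(s)=\frac{Q''(\log s)}{s^4}.
\end{equation}
For the operator $m\,{}^{C}D^\alpha_{0^+}$ with $m>0$ and $0<\alpha<1$, we find
\[
\sigma(\tau)=\frac{(1-\alpha)^2\,\tau^{\alpha+2}}{m\,\Gamma(\alpha+3)}>0,
\]
so the optimal control is $u^*\equiv1$. For the distribution $\psi(\alpha)=\alpha/3$ of \cite{NT21}, we have $Q''\not\equiv0$, and Proposition~\ref{finite} gives finitely many switchings. Such distributions are exceptional in $\Psi$.

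\begin{Theorem}[Generic chattering]
Equip $\Psi$ with the uniform norm. For all $\psi$ in a dense $G_\delta$ subset of $\Psi$, problem \eqref{P3} has a unique optimal control, and this control switches infinitely often.
\end{Theorem}

\begin{proof}
The space $\Psi$ is a complete metric space with one point removed, hence a Baire space. It suffices to show that each set
\[
Y_k^\pm=\{\psi\in\Psi:\ \pm\sigma\ge0\text{ on }(0,1/k)\},\qquad k\ge1,
\]
is closed and has dense complement.

Uniform convergence in $\Psi$ implies pointwise convergence of $\hat\kappa=1/\Phi$ on $(0,\infty)$. By the continuity theorem for Laplace transforms of positive measures \cite[Section XIII.1]{feller}, the distribution functions $K_1$ then converge pointwise. By dominated convergence, so do $K_2$, $K_3$ and $\sigma$. Hence $Y_k^\pm$ is closed.

Now let $\psi$ be smooth and positive. Put $\psi_j=\psi^{(j)}(1)$ and $\Delta=\psi_1^2-\psi_0\psi_2$. As $w\to\infty$ in $\Sigma$, integration by parts gives
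\[
\frac1{Q(w)}=\frac{\psi_0}w-\frac{\psi_1}{w^2}+\frac{\psi_2}{w^3}+O(|w|^{-4}),
\qquad
Q(w)=\frac w{\psi_0}+\frac{\psi_1}{\psi_0^2}+\frac{\Delta}{\psi_0^3w}+O(|w|^{-2}).
\]
By Cauchy's estimates and \eqref{sig3},
\[
\hat\sigma(s)=\frac{2\Delta+o(1)}{\psi_0^3\,s^4\log^3s}\qquad(s\to+\infty).
\]
If $\psi\in Y_k^\pm$, then $\pm\hat\sigma(s)\ge-Ce^{-s/k}$ for $s\ge1$, because $\sigma$ grows at most polynomially. Hence $\pm\Delta\ge0$. However, smooth positive functions are dense in $\Psi$, and a smooth perturbation of arbitrarily small uniform norm can give $\psi_2$ any value while keeping $\psi_0$ and $\psi_1$ fixed. So each strict sign of $\Delta$ occurs densely, and the complement of $Y_k^\pm$ is dense.
\end{proof}

\section{Conclusions}\label{sec:conc}

For linear problems satisfying (A1) or (A2), the distributed-order maximum principle can be supplemented by exactly one restriction on the switching set, namely \eqref{M}. It cannot be improved to give finitely many switchings, even for a planar problem with polynomial data and a smooth positive distribution. In particular, the switching structure cannot in general be computed from an effective single order. In problem \eqref{P3}, every single order in $(0,1)$ gives the wrong structure for a generic distribution.

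We have not proved the necessity of \eqref{M} when $\psi$ is merely continuous and, at the same time, the data are general analytic functions. That case remains open here, as do problems that are nonlinear in the state.

\end{document}
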